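# A Short Proof of the Signed Derivative Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider Kolter and Ng's guarantee for policy gradient with the signed derivative (PGSD), and give an elementary proof based on one observation. If their Jacobian hypothesis holds with error $\epsilon$ throughout a ball of parameters, then on that ball PGSD is within $O(\epsilon)$ of gradient descent on a convex quadratic. Under a moment bound and the usual step-size conditions, almost every run that stays in the ball has limiting cost at most $\kappa\eta+O(\epsilon)$, where $\eta$ is the cost of any policy in the ball and $\kappa$ is a condition number. This needs neither a Lipschitz gradient nor a basin of attraction. The gradient of a reweighted cost is also $O(\epsilon)$ in the limit, provided the control-feedback terms that PGSD omits are $O(\epsilon)$. For smooth, nondegenerate problems and small $\epsilon$, the iterates converge to a point. Examples show that these last two conclusions need extra conditions, and that two constants in the printed statement need correcting.**

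## I. Introduction

In this paper we consider the main theorem of Kolter and Ng [1]. Their algorithm, PGSD, computes a policy gradient with one fixed matrix of signs in place of every Jacobian of a state with respect to an earlier control. The theorem concerns the case where these signs are accurate up to a row scaling $D$ and an error $\epsilon$. It asserts that PGSD converges almost surely, that the limit is $O(\epsilon)$-stationary for a reweighted cost, and that its true cost is at most a condition number times that of true gradient descent, plus $O(\epsilon)$.

The argument outlined in [1] treats PGSD as biased stochastic gradient descent on a general objective. It bounds the bias, appeals to a convergence analysis for such methods, and then uses assumptions on the region of convergence to compare costs. We show that the last two steps can be replaced by a linear calculation, because the Jacobian hypothesis already forces the objective to be nearly quadratic. Convergence then reduces to averaging a scalar sequence, and the cost comparison to the tangent inequality for a convex function. The only probabilistic fact we use is that an $L^2$-bounded martingale converges almost surely.

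The theorem in [1] defers its technical assumptions to an online appendix, which was not available to us. We therefore state our own in full, and do not claim that they coincide with that list. Under them we prove all three assertions, with two corrections to constants that Section IV shows to be necessary.

Section II gives the algorithm and the assumptions, and Section III the theorem and its proof. Section IV presents three examples. We discuss related work in Section V and conclude in Section VI.

## II. The Signed Derivative Algorithm

### A. Preliminaries and Notation

States lie in $\mathbb R^n$ and controls in $\mathbb R^m$. A random element $\omega$ determines the initial state and all noise in an episode, so that $s_{t+1}=T_t(s_t,u_t,\omega)$. The policy is $u_t=\theta^T\phi_t$, where $\phi_t=\phi(s_t,t)\in\mathbb R^k$ and $\theta\in\mathbb R^{k\times m}$. All maps are measurable, and $T_t$ and $\phi$ are continuously differentiable in the state and control. Parameters carry the Frobenius norm.

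Write $e_t=s_t-s_t^\star$ for the tracking error and $\Phi_t=\sum_{\tau<t}\phi_\tau$ for the accumulated features. We write $e_t(\theta)$, $\phi_t(\theta)$, and so on to indicate the policy, always with $\omega$ held fixed. For diagonal positive semidefinite $Q_t$ and $R_t$, the cost is

$$J_Q(\theta)=\mathbb E\Big[\sum_{t=1}^H e_t^TQ_te_t+\sum_{t=0}^{H-1}u_t^TR_tu_t\Big].$$

Given a nonzero sign matrix $S\in\{-1,0,1\}^{n\times m}$, PGSD iterates $\theta_{j+1}=\theta_j-\alpha_jG(\theta_j,\omega_j)$, where

$$G(\theta,\omega)=\sum_{\tau=0}^{H-1}\phi_\tau\Big(\sum_{t>\tau}S^TQ_te_t+R_\tau u_\tau\Big)^T. \tag{1}$$

The $\omega_j$ are independent copies of $\omega$. The step sizes, which absorb the factor $1/H$ of [1], are positive and deterministic, with $\sum\alpha_j=\infty$ and $\sum\alpha_j^2<\infty$. Let $g(\theta)=\mathbb E\,G(\theta,\omega)$.

### B. The Signed Derivative Approximation

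Fix a closed ball $\Theta$ of parameters, with center $c$ and radius $\rho>0$. Derivatives at its boundary are taken within $\Theta$. As in [1, Sec. II-C], Jacobians are closed-loop: we perturb $u_\tau$ and let the policy recompute the later controls. As there, each time step may have its own copy of the parameters.

We make two standing assumptions.

**(A1)** There is a fixed positive diagonal matrix $D$ such that, on every trajectory whose parameters at each step lie in $\Theta$,
$$\frac{\partial s_t}{\partial u_\tau}=D(S+E_{t,\tau}),\qquad \|E_{t,\tau}\|_2\le\epsilon\qquad(\tau<t).$$

**(A2)** For all $\theta\in\Theta$ and all $t$, $\|\phi_t(\theta)\|$ and $\|e_t(\theta)\|$ are at most $B(\omega)$, where $\mathbb E B^4<\infty$.

Assumption (A1) is the hypothesis of [1], read uniformly over $\Theta$. The matrices $E_{t,\tau}$ may depend on the trajectory.

The next assumption is used only for the gradient bound. The gradient formula of [1] leaves out the effect of one control on the cost of later controls. We require only that this effect be small, which is automatic if all $R_t=0$.

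**(A3)** For all $\theta\in\Theta$ and $\tau<t$, $\|R_t\,\partial u_t/\partial u_\tau\|_2\le K\epsilon$.

The last assumption is used only for convergence to a single point. Define a symmetric positive semidefinite operator $A$ on parameters by

$$\langle\Delta,A\Delta\rangle=\mathbb E\Big[\sum_{t=1}^H\|(DQ_t)^{1/2}S\Delta^T\Phi_t(c)\|^2+\sum_{t=0}^{H-1}\|R_t^{1/2}\Delta^T\phi_t(c)\|^2\Big].$$

**(A4)** $A\succeq\mu I$ for some $\mu>0$, and $g$ has an $L$-Lipschitz derivative on $\Theta$.

Constants in $O(\cdot)$ depend only on the dimensions, $H$, $D$, $Q_t$, $R_t$, $\Theta$, $\mathbb EB^2$, and $K$. In particular, they do not depend on $\mu$ or $L$.

## III. Theoretical Results

We begin with the intuition. A system whose Jacobians are nearly constant is nearly linear in its controls. This alone would not make the cost quadratic in $\theta$, since the features depend on the state. But the features determine the slope of the map from $\theta$ to the states, and (A1) makes the slope at any one $\theta$ approximately valid across the whole ball. All of these slopes must therefore nearly agree, so the features hardly depend on $\theta$.

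Set $\tilde Q_t=D^{-1}Q_t$. Let $d_-$ and $d_+$ be the least and greatest of the diagonal entries of $D$, with the number $1$ included in the list if some $R_t\neq0$. Put $\kappa=d_+/d_-$. This equals the condition number $\kappa(D)$ if there is no control cost, or if $\min_iD_{ii}\le1\le\max_iD_{ii}$. The statement in [1] has $DQ_t$ and $\kappa(D)$; Section IV-A explains both changes.

**Theorem 1:** *Assume (A1) and (A2). With probability one, a run of PGSD that eventually stays in $\Theta$ has the following properties.*

*(a) If (A3) holds, then*
$$\limsup_j\|\nabla J_{\tilde Q}(\theta_j)\|\le O(\epsilon).$$

*(b) If $\theta^\star\in\Theta$ satisfies $J_Q(\theta^\star)\le\eta$, whether it was found by true gradient descent or otherwise, then*
$$\limsup_jJ_Q(\theta_j)\le\kappa\eta+O(\epsilon).$$

*(c) If (A4) holds and $\epsilon$ is below a positive threshold depending only on $\mu$, $L$, and the constants above, then $\theta_j$ converges to a point $\tilde\theta\in\Theta$. The bound in (b) holds at $\tilde\theta$, and under (A3) so does the bound in (a).*

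### A. Reduction to a Quadratic

Consider the linear system obtained by freezing the features at the center of the ball:

$$\hat\phi_t=\phi_t(c),\qquad \hat u_t=\theta^T\hat\phi_t,\qquad \hat e_t=e_t(c)+DS(\theta-c)^T\Phi_t(c).$$

Let $\hat J(\theta)$ be its expected cost with weights $\tilde Q_t$ and $R_t$. This is a nonnegative convex quadratic, and $\frac12\nabla\hat J(\theta)=A\theta-b$ for some $b$.

**Lemma 1:** *Under (A1) and (A2), uniformly on $\Theta$,*
$$J_{\tilde Q}(\theta)=\hat J(\theta)+O(\epsilon),\qquad g(\theta)=A\theta-b+O(\epsilon).$$

*Proof:* Fix $\omega$ and $\theta,\theta'\in\Theta$. Start with $\theta$ at every time step. Move these copies to $\theta'$ along a straight segment, one at a time, beginning with the last.

While copy $\tau$ moves, the earlier copies still equal $\theta$, so the feature at time $\tau$ remains $\phi_\tau(\theta)$. Hence $u_\tau$ moves with constant velocity $(\theta'-\theta)^T\phi_\tau(\theta)$. Integrating (A1) along each segment and summing over $\tau<t$ gives

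$$\big\|D^{-1}\big(e_t(\theta')-e_t(\theta)\big)-S(\theta'-\theta)^T\Phi_t(\theta)\big\|\le2\rho HB\epsilon. \tag{2}$$

Taking $c$ as the starting point in (2) shows that $e_t-\hat e_t=O(\epsilon B)$ on $\Theta$.

Next apply (2) with $\theta'=c+V$ and with $\theta'=c-V$, where $\|V\|=\rho$, and subtract. We find that $2SV^T\Phi_t(\theta)$ lies within $4\rho HB\epsilon$ of a vector that does not depend on $\theta$. Thus $x=\Phi_t(\theta)-\Phi_t(c)$ satisfies
$$\|SV^Tx\|\le4\rho HB\epsilon.$$
If $x\ne0$, take $V=\rho\,xy^T/\|x\|$, where the coordinate vector $y$ selects a nonzero column of $S$. Since $\|Sy\|\ge1$, this gives $\|x\|\le4HB\epsilon$. As $\phi_t=\Phi_{t+1}-\Phi_t$, both $\phi_t-\hat\phi_t$ and $u_t-\hat u_t$ are $O(\epsilon B)$.

The cost and the expression (1) are quadratic forms in $(\phi,u,e)$. These variables and their hatted versions are $O(B)$, so adding hats changes either form by $O(\epsilon B^2)$. Taking expectations proves the first claim. For the second, note that $(DS)^T\tilde Q_t=S^TQ_t$, so the expectation of (1) with hats is exactly $\frac12\nabla\hat J$. ∎

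### B. The Linear Recursion

We use the following fact about averages. Suppose $x_j\ge0$, $a_j\in[0,1]$, and $\sum a_j=\infty$. Then

$$x_{j+1}\le(1-a_j)x_j+a_jy_j\ \text{ for all large }j\quad\Longrightarrow\quad\limsup x_j\le\limsup y_j. \tag{3}$$

Indeed, for any $y>\limsup y_j$ we eventually have $(x_{j+1}-y)_+\le(1-a_j)(x_j-y)_+$, and the tail products of the factors $1-a_j$ vanish.

Write $h(\theta)=g(\theta)-(A\theta-b)$. By Lemma 1, $\|h\|\le\delta$ on $\Theta$ for some $\delta=O(\epsilon)$.

**Lemma 2:** *Under (A1) and (A2), with probability one, a run that eventually stays in $\Theta$ satisfies $\limsup_j\|A\theta_j-b\|\le\sqrt{km}\,\delta$.*

*Proof:* Let $w_j=G(\theta_j,\omega_j)-g(\theta_j)$ if $\theta_j\in\Theta$, and $w_j=0$ otherwise. These are martingale differences, and their second moments are uniformly bounded by (A2). Since $\sum\alpha_j^2<\infty$, the series $\sum\alpha_jw_j$ converges almost surely. Its tails $\xi_j=\sum_{i\ge j}\alpha_iw_i$ therefore tend to zero. For large $j$, the shifted iterates $\psi_j=\theta_j-\xi_j$ satisfy

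$$\psi_{j+1}=\psi_j-\alpha_jg(\theta_j)=\psi_j-\alpha_j\big(A\psi_j-b+A\xi_j+h(\theta_j)\big). \tag{4}$$

Let $v$ be a unit eigenvector of $A$ with eigenvalue $\lambda$, and put $x_j=|\langle v,A\psi_j-b\rangle|$. If $\lambda=0$, then $\hat J$ is affine and nonnegative along $v$, hence constant along $v$, so $x_j=0$. If $\lambda>0$, then for large $j$ equation (4) gives
$$x_{j+1}\le(1-\alpha_j\lambda)x_j+\alpha_j\lambda\,(\delta+\|A\xi_j\|),$$
and (3) yields $\limsup x_j\le\delta$. Sum the squares over an orthonormal eigenbasis and use $\xi_j\to0$. ∎

### C. Proof of Theorem 1

*Part (a).* By the chain rule,

$$\tfrac12\nabla J_{\tilde Q}=\mathbb E\sum_{\tau}\phi_\tau\Big(\sum_{t>\tau}\Big(\frac{\partial s_t}{\partial u_\tau}\Big)^T\tilde Q_te_t+R_\tau u_\tau+\sum_{t>\tau}\Big(\frac{\partial u_t}{\partial u_\tau}\Big)^TR_tu_t\Big)^T.$$

The integrand is continuous in $\theta$ and bounded by a constant times $B^2$, which justifies differentiating under the expectation. By (A1), $(\partial s_t/\partial u_\tau)^T\tilde Q_t=(S+E_{t,\tau})^TQ_t$. By (A3), the last sum contributes $O(\epsilon)$. Comparing with (1), we obtain

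$$\tfrac12\nabla J_{\tilde Q}=g+O(\epsilon). \tag{5}$$

Lemmas 1 and 2 now give (a).

*Part (b).* By convexity, $\hat J(\theta_j)-\hat J(\theta^\star)\le2\rho\,\|\nabla\hat J(\theta_j)\|$ whenever $\theta_j\in\Theta$. Lemmas 1 and 2 therefore give
$$\limsup_j J_{\tilde Q}(\theta_j)\le J_{\tilde Q}(\theta^\star)+O(\epsilon).$$
A term-by-term comparison shows that $d_-J_{\tilde Q}\le J_Q\le d_+J_{\tilde Q}$, and (b) follows.

*Part (c).* We first show that $h$, being small and smooth, has a small derivative. Take $\theta\in\Theta$, $\|V\|=\rho$, and $r\in(0,1]$. The points $\theta+r(c\pm V-\theta)$ lie in $\Theta$, are within $2r\rho$ of $\theta$, and differ by $2rV$. Comparing the values of $h$ at these two points gives $2r\|h'(\theta)V\|\le2\delta+4Lr^2\rho^2$, so
$$\|h'(\theta)\|\le\frac{\delta}{r\rho}+2Lr\rho.$$
Choose $r$ so that the second term is at most $\mu/4$, and then choose the threshold on $\epsilon$ so that the first is too. Then $h$ is $\mu/2$-Lipschitz on $\Theta$. It remains so when extended to all parameters by composing with the projection onto $\Theta$.

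The map $\theta\mapsto A^{-1}(b-h(\theta))$ is now a contraction. Let $\tilde\theta$ be its fixed point. Substituting $b=A\tilde\theta+h(\tilde\theta)$ into (4) gives
$$\psi_{j+1}-\tilde\theta=(I-\alpha_jA)(\psi_j-\tilde\theta)-\alpha_j\big(A\xi_j+h(\theta_j)-h(\tilde\theta)\big).$$
For large $j$, it follows that
$$\|\psi_{j+1}-\tilde\theta\|\le(1-\alpha_j\mu/2)\|\psi_j-\tilde\theta\|+\alpha_j\,o(1).$$
By (3), $\theta_j\to\tilde\theta$, and $\tilde\theta\in\Theta$ because $\Theta$ is closed. The bounds pass to the limit because $J_Q$, and under (A3) also $\nabla J_{\tilde Q}$, is continuous on $\Theta$ by dominated convergence. ∎

*Remark:* Suppose (A1) is known only on trajectories that use a single $\theta\in\Theta$ throughout. Lemma 1 is then unavailable, but under (A2) and (A3), equation (5) still holds. On almost every run that converges within $\Theta$, the series $\sum\alpha_jg(\theta_j)$ converges. Since $g$ is continuous and $\sum\alpha_j=\infty$, the limit is a zero of $g$. The gradient bound therefore holds at that limit under this weaker reading too.

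## IV. Examples

The following examples account for the form of Theorem 1. All are deterministic, with $s_0=0$. Weights and targets not mentioned are zero.

### A. The Two Constants

Take a scalar system with $H=1$, $\phi=1$, $s_1=2u_0$, $s_1^\star=1$, and $Q_1=R_0=1$. Then $S=1$, $D=2$, and $\epsilon=0$. Here $G=3\theta-1$, so PGSD converges to $1/3$.

This point is stationary for $q(2\theta-1)^2+\theta^2$ only when $q=1/2$. The modified weight must therefore be $D^{-1}Q_t$ rather than $DQ_t$. Moreover, $J_Q(1/3)=2/9$, while $\min J_Q=1/5$ and $\kappa(D)=1$. So $\kappa(D)$ alone is not a valid factor in general when there is a control cost.

### B. Control Feedback

For $0<\gamma\le1/2$, let $p(s)=1+\gamma\sin((s-1)/\gamma)$. Take a scalar system with $H=2$ and
$$\phi(s,0)=1,\quad\phi(s,1)=p(s),\quad s_1=u_0,\quad s_2=s_1+u_1/p(s_1).$$
The three closed-loop Jacobians are $1$, $1$, and $1/p(s_1)$. Thus (A1) holds with $S=D=1$ and $\epsilon=2\gamma$, and (A2) holds on $\Theta=[0,2]$ uniformly in $\gamma$.

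With $Q_1=R_1=1$ and $s_1^\star=2$, we have
$$G=\theta-2+\theta p(\theta)^2,\qquad J_{\tilde Q}=(\theta-2)^2+\theta^2p(\theta)^2.$$
A run started at $\theta=1$ stays there, yet $J_{\tilde Q}'(1)=2$ for every $\gamma$. Hence (A3) cannot be dropped from part (a).

### C. Convergence to a Point

Let $H=n=m=2$ and $k=1$, and let $M$ be rotation by a right angle. For $0<\gamma\le1$, take $Q_2=I$ and
$$\phi_0=1,\quad\phi_1=\gamma-1,\quad s_1=u_0,\quad s_2=\big(I+\gamma(M-I)\big)s_1+u_1.$$
Assumptions (A1)–(A3) hold on any ball, with $S=D=I$ and $\epsilon=\sqrt2\gamma$.

Writing $x=\theta^T$, we find $s_2=\gamma Mx$ and $x_{j+1}=(I-\alpha_j\gamma^2M)x_j$. Each step multiplies the length by $(1+\alpha_j^2\gamma^4)^{1/2}$ and rotates through the angle $\arctan(\alpha_j\gamma^2)$. From any nonzero start, the iterates remain bounded but circle forever.

Thus boundedness and smoothness do not give convergence to a point, however small $\epsilon$ is. Here $\mu=\gamma^2$, so the threshold in part (c) must depend on $\mu$. If instead $M=-I$, then $\epsilon=2\gamma$ and the iterates leave every ball. So (A1)–(A3) do not imply that a run stays in $\Theta$.

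## V. Related Work

The algorithm, the hypothesis (A1), and the idea of absorbing $D$ into the cost are due to Kolter and Ng [1]. Equation (5) is the first step of their outline, with the control-feedback term made explicit. The method is also developed in Kolter's thesis [2], whose analysis we have not been able to compare with ours.

There is a large literature on gradient methods with errors. Bertsekas and Tsitsiklis [3] prove almost sure convergence of the gradient to zero when the bias vanishes with the step size. For persistent bias, Ajalloeian and Stich [4] give bounds in expectation, and Paul, Shenoy, and Mahindrakar [5] obtain almost sure convergence to a neighborhood through input-to-state stability.

Closest to part (a) is the work of Tadić and Doucet [6], who also consider runs that eventually stay in a compact set. Using chain recurrence and Łojasiewicz inequalities, they bound the limiting gradient of a real-analytic objective by $O(\delta^{1/2})$ for bias $\delta$. Their result covers far more objectives than ours. Lemma 1 lets us avoid these tools and obtain a linear bound.

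In control, Eberhard, Vernade, and Muehlebach [7] analyze open-loop gradient methods with inexact Jacobians, under relative error bounds and a smoothness assumption. Han, Razaviyayn, and Xu [8] show that the cost of a nearly linear-quadratic regulator is locally strongly convex, a result similar in spirit to Lemma 1.

Finally, several of our devices are standard. Changing a policy one time step at a time is the telescoping behind the performance difference lemma [9] and policy search by dynamic programming [10]. Removing convergent noise by a shift is customary in stochastic approximation [11], and the derivative estimate in part (c) is Landau's interpolation argument. What we believe to be new is the use of (2) to freeze the features, and the resulting reduction of PGSD to a linear recursion.

## VI. Conclusion

We gave a short proof of the signed derivative theorem under explicit assumptions, by comparing PGSD with gradient descent on a single convex quadratic. The comparison also shows how strong the Jacobian hypothesis is. When it holds throughout a ball, the features vary by only $O(\epsilon)$ across that ball. Explaining the success of PGSD on tasks where learning changes the features substantially will therefore require a weaker hypothesis.
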